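# Tracking Arbitrarily Many Non-cooperative Targets by Two-Agent Encirclement with Unlabeled Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that encircle a group of targets view it from every side, much as a scanner views a patient. However, non-cooperative targets do not identify themselves, so a range sensor returns only an unordered list of distances. This paper shows that two agents can nevertheless position the individual targets, with a mean error bound that is independent of their number. The targets stay within unit distance of their centroid and otherwise move arbitrarily, at most $\varepsilon$ times as fast as the agents, where $\varepsilon$ is small. Every target is detected, and the sampling period and mean range error are at most $\varepsilon^2$. An anti-synchronization controller and a backprojection estimator, which never associate distances with targets, achieve a mean matching error $O(\varepsilon\log(1/\varepsilon))$ in the plane and $\varepsilon^{1/2-o(1)}$ in space. Lower bounds are then proved for sufficiently large groups. They hold even with exact ranges, for every deterministic policy that keeps the two agents apart and outside the group at a bounded distance. Hence the minimax error is $\Theta(\varepsilon\log(1/\varepsilon))$ in the plane and $\varepsilon^{1/2+o(1)}$ in space.

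## I. Introduction

Encirclement is used to monitor targets that do not report their states, often with distance measurements alone. For example, in [1], one agent localizes and circumnavigates a slowly drifting target. In [2], a nonholonomic robot circumnavigates a moving group using ranges. In [3], each target is localized separately from bearings, and an enclosing orbit is built from these estimates.

Positioning every member of a large group is much harder than positioning one target. Liu, Yuan, Meng, Su and Xie [4] therefore avoid it. They keep two agents opposite each other and estimate the center of the group directly, using the fact that a difference of squared ranges is linear in the target position. When summed with equal weights, their output does not depend on which distance belongs to which target. This raises the question studied here: can two encircling agents recover the whole group in the same label-free way, and how accurately?

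Unlabeled distances create ghost targets. For $M$ static targets and exact data, $2M+1$ planar anchors in general position exclude ghosts [5]. In dimension $d\ge2$, the sharp number that works for every layout in general position is $dM+1$ [6]. These works need fewer anchors when the targets are random or separated, or when anchors are chosen adaptively. However, all these uniqueness results concern a configuration that stays fixed while it is measured.

A list of distances is a spherical Radon transform of the group, so the problem is also one of dynamic tomography. Exact static inversion formulas are given in [7], [8]. For moving objects, earlier work treats motion compensation and visible singularities [9], [10], the complexity of particle tracking [11], and regularization by optimal transport [12]. We are not aware of a minimax error rate for range or projection data under arbitrary motion of bounded speed.

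Under the assumptions of Section II, the contributions are as follows, where $\varepsilon$ is the ratio of target speed to agent speed.

1. Unlike [3]–[6], we position any number of freely moving targets with two agents and no data association. In the plane, the mean error is $O(\varepsilon\log(1/\varepsilon))$, uniformly in $M$. No separation, genericity or motion model is needed.
2. In space, a multiscale scan of a sphere achieves the error $\varepsilon^{1/2-o(1)}$. In both dimensions the agents stay anti-synchronized, and the center is estimated within $O(\varepsilon)$.
3. The planar order and the spatial exponent are optimal among deterministic two-agent encircling policies. For each policy we construct two large finite groups, far apart in matching distance, whose exact range lists agree at every instant.

The center output is taken from [4], and the static inversion formulas from [7], [8]. Tapering the time window is a standard device in computed tomography [13]. The new ingredients are the stability estimates under unknown motion, the spatial scan, and the lower bounds.

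*Notations:* $B_r$ is the closed ball of radius $r$ about the origin, $\mathbf e_m$ is a coordinate vector, and $\mathbb R^2$ is identified with $\mathbb C$. We fix a smooth radial probability density $\varphi$ supported in $B_1$ and put $\varphi_\delta=\delta^{-d}\varphi(\cdot/\delta)$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the fixed parameters $b,\gamma,K$, but never on $\varepsilon,\tau,\sigma,M$. Throughout, $\varepsilon$ is below a threshold depending only on the fixed parameters.

A multiset of $M$ points is identified with its empirical probability measure. $W_1$ and $W_\infty$ denote the least mean and the least essential supremum of $|x-y|$ over couplings of two probability measures. We use three standard facts [14]:

- For two $M$-point multisets, both distances are attained by one-to-one matchings.
- $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$.
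- If $\mu(E)\le\nu(E^s)$ for every closed set $E$, where $E^s$ is its closed $s$-neighborhood, then $W_\infty(\mu,\nu)\le s$ (Strassen's theorem).

## II. Problem Formulation

### A. System models

Let $d\in\{2,3\}$ and let $\tau$ be the sampling period. The agents $i=1,2$ and the targets $j=1,\dots,M$ obey

$$
\begin{aligned}
x_i(k+1)&=x_i(k)+u_i(k), & |u_i(k)|&\le\tau,\\
s_j(k+1)&=s_j(k)+h_j(k), & |h_j(k)|&\le\varepsilon\tau .
\end{aligned}\tag{1}
$$

The displacements $h_j(k)$ are unknown and otherwise arbitrary. Write $S(k)$ for the multiset of target positions and $C(k)$ for its centroid. Targets may cross or coincide.

**Assumption 1.** $|s_j(k)-C(k)|\le1$ for all $j,k$. Initially the group lies between the agents: $|C(0)|\le1$ and $x_1(0)=-x_2(0)=3\mathbf e_1$.

**Assumption 2.** The agents know their own positions in a common frame and share their measurements.

**Assumption 3.** At instant $k$, Agent $i$ receives an unordered list of $M$ numbers. Under some unknown ordering, depending on $i$ and $k$, its entries satisfy

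$$
\frac1M\sum_{j=1}^M\Big|\hat l_{ij}(k)-|x_i(k)-s_j(k)|\Big|\le\sigma .
$$

**Assumption 4.** $0<\tau\le\varepsilon^2$ and $0\le\sigma\le\varepsilon^2$.

### B. Objective

A *policy* is a deterministic rule that maps the lists received up to instant $k$ to the inputs $u_i(k)$ and to an $M$-point estimate $\hat S(k)$. It may depend on $\varepsilon,\tau,\sigma,M$. Fix $b\in(0,1/5]$.

**Definition 1 (Controller).** A policy is *encircling* if, for all admissible motions and lists and all $k$,

$$
1\le|x_i(k)-C(k)|\le1/b,\qquad |x_1(k)-x_2(k)|\ge b .
$$

No orbit is prescribed, so the lower bounds cover every way of moving around the group.

**Definition 2 (Estimator).** The tracking error is the mean distance under the best matching,

$$
W_1(\hat S(k),S(k))=\min_\pi\frac1M\sum_j|\hat s_{\pi(j)}(k)-s_j(k)| .
$$

The minimax error is

$$
\mathcal E_d=\inf\,\sup\,\limsup_{k\to\infty}W_1(\hat S(k),S(k)).
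$$

The infimum is over encircling policies. The supremum is over all $M$ and all admissible motions and lists.

**Main Theorem.** *Under Assumptions 1–4, as $\varepsilon\to0$ and uniformly in $\tau$ and $\sigma$,*

$$
\mathcal E_2=\Theta\big(\varepsilon\log(1/\varepsilon)\big),\qquad \mathcal E_3=\varepsilon^{1/2+o(1)} .
$$

The upper bounds follow from Theorems 1–3, and the lower bounds from Theorems 4 and 5.

**Remark 1.** The required precision does not grow with $M$. A range histogram with bins of width $\varepsilon^2$ is enough, even if many targets fall into each bin.

## III. Estimate-Control Law

Let $\mathbb S=\{|p|=3\}$. The controller will place the agents at $\hat C(t)\pm p(t)$, where $\hat C$ is a center estimate and $p$ is a prescribed scan path on $\mathbb S$ with speed $1/2$ and $p(0)=3\mathbf e_1$.

Target positions are interpolated linearly between the times $k\tau$, and we put $y_j(t)=s_j(t)-\hat C(t)$. All list entries are clipped to $[0,6]$. We write $\hat l_j(t)$ for the entries of the latest list of Agent 1.

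### A. Estimator design

The estimator first approximates the mean of every Lipschitz function over the group.

Let $\mathcal F$ be the set of 1-Lipschitz functions on $B_{1.1}$ that vanish at $0$. Extend $f\in\mathcal F$ by composing it with the nearest-point projection onto $B_{1.1}$. Multiply by a fixed smooth cutoff that equals 1 on $B_{1.1}$ and is supported in $B_{1.3}$, and convolve with $\varphi_\delta$, where $\delta\le0.1$. The result $F$ depends linearly on $f$ and satisfies

$$
\operatorname{supp}F\subset B_{1.4},\qquad |F-f|\lesssim\delta\ \text{ on }B_{1.1},\qquad |\nabla^mF|\lesssim\delta^{1-m}\quad(m\ge1).\tag{2}
$$

**The plane.** Take $\delta=\varepsilon$ and $p=3e^{\mathrm i\theta}$ with $\theta=t/6$. We use $\theta$ as the time variable. Let $\theta_0+2\pi$ be its current value, and define the window

$$
\chi(\theta)=\frac1{2\pi}\Big(1-\frac{|\theta-\theta_0|}{2\pi}\Big)_+ .
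$$

Set

$$
g(p,\ell)=\frac1{2\pi}\int\Delta F(x)\log\big||x-p|^2-\ell^2\big|\,dx,\qquad
\Lambda(f)=\frac1M\sum_j\int\chi(\theta)\,g\big(p(\theta),\hat l_j(\theta)\big)\,d\theta.\tag{3}
$$

**Space.** Fix an integer $K\ge2$ and put

$$
\delta=\sqrt\varepsilon,\qquad \Gamma=\delta^{-1/(K-1)},\qquad r_m=\Gamma^{-m}\quad(0\le m\le K).
$$

Let $dp$ be the uniform probability measure on $\mathbb S$. With $d\omega$ the area measure on the unit sphere, set

$$
g(p,\ell)=-\frac{3\ell}{2\pi}\int_{|\omega|=1}\Delta F(p+\ell\omega)\,d\omega.\tag{4}
$$

For each $m=1,\dots,K$, take a smooth nonnegative partition of unity on $\mathbb S$ subordinate to caps of radius $O(r_m)$ about a maximal $r_m$-separated set. Its members can be chosen with derivatives of order $n\le2$ bounded by $O(r_m^{-n})$.

These partitions define a tree. A node $Q$ of level $m$ consists of one member from each of the first $m$ partitions, with product $w_Q\not\equiv0$. Its children are its extensions to level $m+1$, and the root has weight 1. Each node has $O(\Gamma^2)$ children, whose weights sum to its own. Thus level $m$ has $O(r_m^{-2})$ nodes.

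By Carathéodory's theorem, each leaf measure $w_Q\,dp$ has a quadrature rule that is exact for polynomials of degree less than $2K$. The rule has $O(1)$ points $p_\nu\in\operatorname{supp}w_Q$ and positive weights $\omega_\nu$. Over all leaves, $\sum_\nu\omega_\nu=1$.

The scan visits the quadrature points in depth-first order along shortest arcs, starting and ending at $3\mathbf e_1$. After each unit of length it makes a closed detour of bounded length through $3\mathbf e_1,3\mathbf e_2,3\mathbf e_3$. It is then repeated periodically.

Two consecutive points whose last common ancestor has level $m$ are $O(r_m)$ apart. There are $O(r_{m+1}^{-2})$ such pairs for $m<K$, and $O(r_K^{-2})$ for $m=K$. The period therefore satisfies

$$
T\lesssim\sum_{m<K}r_mr_{m+1}^{-2}+r_K^{-1}\lesssim\Gamma^2/\delta.\tag{5}
$$

Let $t_\nu$ be the scheduled visit to $p_\nu$ in the last completed period, and set

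$$
\Lambda(f)=\frac1M\sum_j\sum_\nu\omega_\nu\,g\big(p_\nu,\hat l_j(t_\nu)\big).\tag{6}
$$

**The position estimate.** Both (3) and (6) are symmetric in the entries of each list, so no association is needed. In either dimension, choose $\hat y_1,\dots,\hat y_M\in B_{1.1}$ to minimize

$$
\sup_{f\in\mathcal F}\Big|\Lambda(f)-\frac1M\sum_jf(\hat y_j)\Big|,\tag{7}
$$

and output $\hat S=\{\hat C+\hat y_j\}$. The minimum exists by compactness. The output is arbitrary until the first window or period is complete.

### B. Controller design

There is an absolute constant $P\ge4$ such that either scan passes through each point $3\mathbf e_m$ in every time interval of length $P$. Choose instants $k_{nm}$ with $k_{nm}\tau\in[nP,(n+1)P]$ and $|p(k_{nm}\tau)-3\mathbf e_m|\le\tau$. Following [4], define the output

$$
\psi(k)=\frac1{12M}\Big(\sum_j\hat l_{2j}(k)^2-\sum_j\hat l_{1j}(k)^2\Big).
$$

Put $\bar C_{-1}=\bar C_0=0$ and

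$$
\bar C_{n+1}=\sum_{m=1}^d\big[\psi(k_{nm})+\mathbf e_m\cdot\hat C(k_{nm}\tau)\big]\mathbf e_m.\tag{8}
$$

On $[nP,(n+1)P]$, let $\hat C$ move linearly from $\bar C_{n-1}$ to $\bar C_n$. The inputs are chosen so that

$$
x_1(k)=\hat C(k\tau)+p(k\tau),\qquad x_2(k)=\hat C(k\tau)-p(k\tau).\tag{9}
$$

This law is causal. The next two lemmas control the effect of target motion on the estimator.

**Lemma 1.** *Let $d=2$. Let $y(\theta)\in B_{1.1}$ have Lipschitz constant $O(\varepsilon)$, and put $y_0=y(\theta_0)$. Then*

$$
\Big|\int\chi\,g(p,|y(\theta)-p|)\,d\theta-F(y_0)\Big|\lesssim\varepsilon\log(1/\varepsilon).
$$

*Proof.* **Step 1: a static target.** We have

$$
|x-p|^2-|y_0-p|^2=-2(x-y_0)\cdot\Big(p-\frac{x+y_0}2\Big).\tag{10}
$$

For $|c|<1$, the mean of $\log|\cos\theta-c|$ over a period is $-\log2$. Integration against $\chi$ gives the mean of any $2\pi$-periodic function. Hence, for $x\in B_{1.4}$,

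$$
\int\chi\log\big||x-p|^2-|y_0-p|^2\big|\,d\theta=\log(3|x-y_0|).
$$

Since $\int\Delta F=0$, it follows that $\int\chi\,g(p,|y_0-p|)\,d\theta=F(y_0)$. This is the formula of [8].

**Step 2: the error kernel.** On the window, put $q(\theta)=|y(\theta)-p|^2-|y_0-p|^2$, and extend $q$ by constants. Then $|q|+|q'|\lesssim\varepsilon$.

Write $y_0-p(\theta)=\varrho(\theta)e^{\mathrm i\alpha(\theta)}$. We have

$$
\varrho\ge1.9,\qquad|\varrho'|\le1.1,\qquad\alpha'=\operatorname{Re}\,(1-y_0e^{-\mathrm i\theta}/3)^{-1}>0.73 .
$$

Write $x=y_0+re^{\mathrm i\omega}$, so that $r\le2.5$ on $\operatorname{supp}F$. Then

$$
|x-p|^2-|y(\theta)-p|^2=2r\varrho\,\big(\cos(\omega-\alpha)-\kappa\big),\qquad
\kappa=\kappa_0+\frac q{2r\varrho},\qquad\kappa_0=-\frac r{2\varrho}.
$$

The quantity to be bounded is therefore $\frac1{2\pi}\int U\Delta F\,dx$, where

$$
U(x)=\int\chi\,\Big(\log|\cos(\omega-\alpha)-\kappa|-\log|\cos(\omega-\alpha)-\kappa_0|\Big)\,d\theta .
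$$

**Step 3: away from the target.** Let $A\varepsilon\le r\le2.5$, where $A$ is a large constant. Both $\kappa$ and $\kappa_0$ are then at most $0.67$ in modulus, and their $\theta$-derivatives are at most $0.39$ in modulus. Hence the functions

$$
\vartheta^\pm=\alpha\pm\arccos\kappa,\qquad\vartheta_0^\pm=\alpha\pm\arccos\kappa_0
$$

have $\theta$-derivatives between $0.2$ and $O(1)$. The functions $\vartheta_0^\pm$ are smooth in $(\theta,r)$ with bounded derivatives. Omitting the sign,

$$
|\vartheta-\vartheta_0|+|\partial_\theta(\vartheta-\vartheta_0)|\lesssim\varepsilon/r,\qquad|\partial_r(\vartheta-\vartheta_0)|\lesssim\varepsilon/r^2.\tag{11}
$$

For a function $w$ supported in the window, define its image density on the circle by

$$
(\vartheta_\#w)(\omega)=\sum_{\theta:\ \vartheta(\theta)\equiv\omega\ (\mathrm{mod}\ 2\pi)}\frac{w(\theta)}{\partial_\theta\vartheta(\theta)} .
$$

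The sum has $O(1)$ nonzero terms. By (11), the inverse functions of $\vartheta$ and $\vartheta_0$ differ by $O(\varepsilon/r)$. The functions $\chi$, $\partial_\theta\vartheta_0$ and $\partial_r\vartheta_0$ are Lipschitz on the whole line. Consequently, the differences

$$
m_1=\vartheta_\#\chi-\vartheta_{0\#}\chi,\qquad m_2=\vartheta_\#(\chi\,\partial_r\vartheta)-\vartheta_{0\#}(\chi\,\partial_r\vartheta_0)
$$

satisfy $\|m_1\|_\infty\lesssim\varepsilon/r$ and $\|m_2\|_\infty\lesssim\varepsilon/r^2$.

Let $\mathcal L(\omega)=\log|2\sin(\omega/2)|$. Factoring a difference of cosines into two sines gives $U=\sum_\pm\mathcal L*m_1^\pm$, with convolution in $\omega$. In the sense of distributions,

$$
\partial_\omega U=\sum_\pm\mathcal L'*m_1^\pm,\qquad\partial_rU=-\sum_\pm\mathcal L'*m_2^\pm .
$$

Convolution with $\mathcal L'$ is a multiple of the periodic Hilbert transform, so it is bounded on $L^2$. Hence

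$$
\int_0^{2\pi}|\nabla U|\,d\omega\lesssim\varepsilon/r^2.\tag{12}
$$

**Step 4: near the target.** For every real $\kappa$,

$$
\int_0^{2\pi}\big|\log|\cos\omega-\kappa|\big|\,d\omega\lesssim1+\log(1+|\kappa|).
$$

Since $|\kappa|\lesssim1+\varepsilon/r$, this gives $\int_{r\le2A\varepsilon}|U|\,dx\lesssim\varepsilon^2$.

Take a cutoff $\zeta$ that equals 1 for $r\le A\varepsilon$ and 0 for $r\ge2A\varepsilon$, with $|\nabla\zeta|\lesssim1/\varepsilon$. By (2) and (12),

$$
\Big|\int U\Delta F\Big|=\Big|\int\zeta U\Delta F-\int\nabla F\cdot\nabla\big((1-\zeta)U\big)\Big|
\lesssim\varepsilon+\int_{A\varepsilon}^{2.5}\frac\varepsilon r\,dr\lesssim\varepsilon\log\frac1\varepsilon .\qquad\blacksquare
$$

**Lemma 2.** *Let $d=3$, and put $F_w(y)=\int w(p)\,g(p,|y-p|)\,dp$ for $y\in B_{1.1}$. If $w\equiv1$, then $F_w=F$. If $w$ is supported in a cap of radius $O(s)$, where $s\le1$, and its derivatives of order $n\le2$ are $O(s^{-n})$, then $|\nabla F_w|\lesssim\log(1/\delta)$.*

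*Proof.* For $x\in B_{1.4}$, put $r=|x-y|$, $v=(x-y)/r$ and $h=v\cdot(x+y)/2$. Then $|h|\le1.25$. Let $\bar w(v,h)$ be the mean of $w$ over the circle $\{p\in\mathbb S:p\cdot v=h\}$.

Under $dp$, the variable $p\cdot v$ is uniform on $[-3,3]$. Thus (4), (10) and the coarea formula give

$$
F_w(y)=-\frac1{4\pi}\int\Delta F(x)\,\mathcal K(x,y)\,dx,\qquad\mathcal K=\frac{\bar w(v,h)}r .
$$

For $w\equiv1$ this equals $F(y)$, which is the formula of [7].

Now let $w$ be supported in a cap with center $p_w$. Each circle above has radius greater than 2 and meets the cap in length $O(s)$. Hence the derivatives of $\bar w$ of order $n\le2$ are $O(s^{1-n})$. The derivatives of $(v,h)$ of order $n$ in $(x,y)$ are $O(r^{-n})$. Therefore

$$
|\nabla_y\mathcal K|\lesssim r^{-2},\qquad|\nabla_x\nabla_y\mathcal K|\lesssim s^{-1}r^{-3}.
$$

Moreover, $\mathcal K$ and its derivatives vanish unless $|v\cdot(p_w-y)-r/2|\lesssim s$. Since $|p_w-y|\ge1.9$, for fixed $r$ and $y$ these directions $v$ have area $O(s)$. Thus $|\nabla_x\nabla_y\mathcal K|$ has integral $O(1/r)$ over the part of the sphere $|x-y|=r$ that lies in $B_{1.4}$.

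Split the integral for $\nabla F_w$ by a smooth cutoff at $r\approx\delta$. The inner part is $O(1)$ by (2). After one integration by parts, the outer part is $O(1+\int_\delta^{2.5}dr/r)$. $\blacksquare$

## IV. Convergence Analysis

We first analyze the controller, and then the estimator in each dimension. Assumptions 1–4 are in force, and every bound is uniform in $M$.

**Theorem 1.** *The law (8)–(9) satisfies the input constraint in (1) and is encircling. For $t\ge2P$, both $|\hat C(t)-C(t)|$ and the speed of $\hat C$ are $O(\varepsilon)$.*

*Proof.* Suppose that $|C-\hat C|\le2$ on $[nP,(n+1)P]$, as is true for $n=0$. The true ranges are then at most 6, so clipping does not increase their errors. Expanding the squares in $\psi$ gives

$$
\psi(k)=\tfrac13\,p\cdot(C-\hat C)+O(\sigma).
$$

The centroid has speed at most $\varepsilon$. Hence (8) gives $|\bar C_{n+1}-C((n+1)P)|\lesssim\varepsilon$, with an absolute constant.

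On the next interval, $\hat C$ is a convex combination of $\bar C_n$ and $\bar C_{n+1}$. By induction, $|C-\hat C|\le1+O(\varepsilon)$ on $[0,2P]$, and $|C-\hat C|\lesssim\varepsilon$ afterwards.

The speed of $\hat C$ is zero on $[0,P]$, at most $2/P\le1/2$ on $[P,2P]$, and $O(\varepsilon)$ afterwards. So the agents have speed at most 1. Finally, $|x_1-x_2|=6$ and $2-O(\varepsilon)\le|x_i-C|\le4+O(\varepsilon)$. $\blacksquare$

It follows that, for $t\ge2P+1$, every $y_j$ lies in $B_{1.1}$ and has speed $O(\varepsilon)$. For a suitable ordering of the list,

$$
\frac1M\sum_j\Big|\hat l_j(t)-|y_j(t)-p(t)|\Big|\le\sigma+\tau\le2\varepsilon^2.\tag{13}
$$

If the true points $y_j(t_*)$ give (7) a value at most $\beta$, then so does the minimizer. By duality,

$$
W_1\big(\{\hat y_j\},\{y_j(t_*)\}\big)\le2\beta.\tag{14}
$$

**Theorem 2.** *Let $d=2$. After a transient of duration $O(1)$, the estimator (3), (7) satisfies*

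$$
W_1(\hat S(k),S(k))\lesssim\varepsilon\log(1/\varepsilon).
$$

*Proof.* Write $g(p,\ell)=\frac1{2\pi}\int G(u)\log|u-\ell^2|\,du$, where

$$
G(u)=\frac12\int_0^{2\pi}\Delta F\big(p+\sqrt u\,e^{\mathrm i\omega}\big)\,d\omega .
$$

The function $G$ is supported in $[1.6^2,4.4^2]$, with $|G|\lesssim\varepsilon^{-1}$ and $|G'|\lesssim\varepsilon^{-2}$. The derivative of $g$ with respect to $\ell^2$ is a multiple of the Hilbert transform of $G$. Splitting that integral at $|u-\ell^2|=\varepsilon$ gives

$$
|\partial_\ell g|\lesssim\varepsilon^{-1}\log(1/\varepsilon)\qquad(0\le\ell\le6).
$$

By (13), replacing the reported ranges in (3) by the true ones changes $\Lambda(f)$ by $O(\varepsilon\log(1/\varepsilon))$.

Apply Lemma 1 to each target, average over $j$, and use (2). This gives (14) at $t_*=6\theta_0$ with $\beta\lesssim\varepsilon\log(1/\varepsilon)$. Each $y_j$ moves by $O(\varepsilon)$ between $t_*$ and the present time. $\blacksquare$

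**Theorem 3.** *Let $d=3$ and fix $K\ge2$. After a transient of duration $O(T)$, the estimator (6), (7) satisfies*

$$
W_1(\hat S(k),S(k))\lesssim\varepsilon^{\frac12-\frac2{K-1}}\log(1/\varepsilon).
$$

*Proof.* By (2) and (4), $|\partial_\ell g|\lesssim\delta^{-2}$. So by (13), using the true ranges changes $\Lambda(f)$ by $O(\varepsilon)$.

Fix a target path $y(t)$, and put $G(p,y)=g(p,|y-p|)$. For $p$ near $\mathbb S$, its derivatives of order $n$ are $O(\delta^{-1-n})$.

For a node $Q$, let $I_Q$ be the smallest time interval containing the scheduled visits to all quadrature points below $Q$. Let $t_Q$ be its left endpoint. Because the order is depth-first, the intervals on one level do not overlap. Their total length is therefore at most $T$.

First replace $y(t_\nu)$ by $y(t_Q)$ in $\sum_\nu\omega_\nu G(p_\nu,y(t_\nu))$, where $Q$ is the leaf of $\nu$. A leaf has total weight $O(r_K^2)$, and $r_K\le\delta$. The change is thus at most a constant times

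$$
\sum_{\text{leaves }Q}r_K^2\,\delta^{-2}\,\varepsilon|I_Q|\le\varepsilon T .
$$

Next replace each quadrature sum by its integral. By Taylor's theorem, the total error is $O(\delta^{-1}(r_K/\delta)^{2K})=O(\delta)$. The result is $\Sigma_K$, where

$$
\Sigma_m=\sum_{Q\text{ of level }m}F_{w_Q}\big(y(t_Q)\big).
$$

The weights of the children of $Q$ sum to $w_Q$. Lemma 2 therefore gives

$$
|\Sigma_{m+1}-\Sigma_m|\le\sum_Q\ \sum_{Q'\text{ child of }Q}\big|F_{w_{Q'}}(y(t_{Q'}))-F_{w_{Q'}}(y(t_Q))\big|
\lesssim\Gamma^2\,\varepsilon T\log\frac1\delta .
$$

Finally, $\Sigma_0=F(y(t_*))$, where $t_*$ is the left endpoint of the root interval. Averaging over the targets and using (5), we obtain (14) with

$$
\beta\lesssim\delta+\Gamma^2\varepsilon T\log(1/\delta)\lesssim\Gamma^4\sqrt\varepsilon\,\log(1/\varepsilon).
$$

Here $\Gamma^4=\varepsilon^{-2/(K-1)}$. The present time is within $2T$ of $t_*$, which adds only $O(\varepsilon T)$. $\blacksquare$

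## V. Fundamental Limits

We construct two continuous target densities that the agents cannot distinguish, and convert them into finite groups with identical lists. Let $\Omega=B_{1/4}$ and

$$
\mathcal A=\{a=(a_1,a_2):\ 1/2\le|a_i|\le2/b,\ \ |a_1-a_2|\ge b/2\}.
$$

A probability density on $\Omega$ is *regular* if it is smooth and at least $1/20$. Two measures are *$a$-equivalent* if they give the same distribution to $|x-a_i|$ for each $i=1,2$.

**Lemma 3.** *Let $\eta>0$ and $M\ge M_0(\eta,b)$. For each $a\in\mathcal A$ and each regular $\mu$, there is an $M$-point multiset $X(\mu,a)$ with $W_\infty(X,\mu)\le\eta$ and the following property. For every regular $\nu$ that is $a$-equivalent to $\mu$, some $M$-point multiset $Y$ is $a$-equivalent to $X$ and satisfies $W_\infty(Y,\nu)\le\eta$.*

*Proof.* **Rounding the ranges.** Let $m$ be a large integer and $h=|a_1-a_2|/m$. Partition $\Omega$ into the nonempty cells

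$$
\Omega_{uv}=\{x\in\Omega:\ \lceil|x-a_1|/h\rceil=u,\ \lceil|x-a_2|/h\rceil=v\}.
$$

Their number $J$ is $O(m^2)$. Each cell satisfies $|u-v|\le m\le u+v$, so $uh$, $vh$ and $|a_1-a_2|$ obey the triangle inequalities.

Hence each $x\in\Omega_{uv}$ can be moved to a point $\rho(x)$ with ranges exactly $(uh,vh)$, within a half-plane bounded by the line $a_1a_2$. Its coordinate along that line and its squared distance from the line both change by $O(h)$. Thus $|\rho(x)-x|\lesssim m^{-1/2}$.

**Rounding the masses.** Let $A_{uv}=(M-J)\mu(\Omega_{uv})$, and choose integers $n_{uv}\ge A_{uv}$ with sum $M$. This choice does not involve $\nu$.

Put $A'_{uv}=(M-J)\nu(\Omega_{uv})$. By equivalence, $A'-A$ has zero row and column sums. Bipartite incidence matrices are totally unimodular. Therefore the entries of $A'-A$ can each be rounded up or down to give an integer array $Z$ with zero row and column sums.

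The array $n'=n+Z$ satisfies $n'>A'-1$, so it is nonnegative. It has the same row and column sums as $n$. Also $\sum|n-A|=J$ and $\sum|n'-A'|\le2J$.

**Placing the points.** Refine the cells by a cubic grid of mesh $1/m$. Distribute $n_{uv}$ points among the pieces of $\Omega_{uv}$ in proportion to their $\mu$-masses, up to rounding, and arbitrarily if the cell has mass zero. The resulting multiset $X_0\subset\Omega$ satisfies

$$
W_1(X_0,\mu)\lesssim1/m+m^{d+2}/M .
$$

Construct $Y_0$ from $n'$ and $\nu$ in the same way.

We pass from $W_1$ to $W_\infty$ by an estimate of the kind in [15]. For a nonempty closed set $E\subset\Omega$ and small $s>0$,

$$
X_0(E)\le\mu(E^s)+W_1(X_0,\mu)/s .
$$

Either $\Omega\subset E^{3s}$, or some point of $\Omega$ is at distance exactly $2s$ from $E$. In the second case $\mu(E^{3s}\setminus E^s)\gtrsim s^d$. So if $W_1(X_0,\mu)$ is at most a small constant times $s^{d+1}$, then $X_0(E)\le\mu(E^{3s})$ for all such $E$. Strassen's theorem gives $W_\infty(X_0,\mu)\le3s$. The same argument applies to $Y_0$ and $\nu$.

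Take $s=\eta/6$, then $m$ large, and then $M$ large. The multisets $X=\rho(X_0)$ and $Y=\rho(Y_0)$ have the required properties. $\blacksquare$

An *agent path* is a piecewise linear path $a(t)\in\mathcal A$ whose two components have speed at most 1.

**Lemma 4.** *Let $\mu$ be regular. Suppose that for every agent path there are regular densities $\nu_k$, each $a(k\tau)$-equivalent to $\mu$, such that*

$$
W_\infty(\nu_k,\nu_{k+1})\le\varepsilon\tau/2,\qquad\limsup_kW_1(\nu_k,\mu)\ge\beta .
$$

*Then, for every encircling policy and every $M\ge M_0(\varepsilon\tau/4,b)$, some admissible motion with exact lists satisfies*

$$
\limsup_kW_1(\hat S(k),S(k))\ge\beta/2-\varepsilon\tau/4 .
$$

*Proof.* Put $\eta=\varepsilon\tau/4$. Run the policy with $S(k)=X(\mu,a(k\tau))$, where $a(k\tau)=(x_1(k),x_2(k))$. Consecutive multisets are within $2\eta$ in $W_\infty$, so they can be labeled to satisfy (1). They lie in $B_{0.3}$, so Assumption 1 holds.

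This construction is well defined by induction. Indeed, the next agent positions depend only on the lists up to instant $k$. Apply Definition 1 to the motion frozen at that instant. It gives $0.7\le|x_i|\le1/b+0.3$ and $|x_1-x_2|\ge b$ at instant $k+1$. So the interpolated positions form an agent path.

Take the densities $\nu_k$ for this path, and the multisets $Y(k)$ given by Lemma 3. Consecutive $Y(k)$ are within $\varepsilon\tau/2+2\eta=\varepsilon\tau$, so they also form an admissible motion.

The two motions produce identical lists, and hence identical inputs and estimates. Their $W_1$ distance at instant $k$ is at least $W_1(\nu_k,\mu)-2\eta$. The triangle inequality completes the proof. $\blacksquare$

The speed condition in Lemma 4 will be checked as follows. Let $\nu,\nu'$ be regular, and let $V$ be a smooth field supported in the interior of $\Omega$. Then

$$
\nu'-\nu=\operatorname{div}V,\quad|V|\le s\min(\nu,\nu')\quad\Longrightarrow\quad W_\infty(\nu,\nu')\le s.\tag{15}
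$$

Indeed, the flow of $-V/((1-t)\nu+t\nu')$ for $0\le t\le1$ carries $\nu$ to $\nu'$.

The next lemma turns approximate invisibility into exact invisibility.

**Lemma 5.** *There are fields $A_1(x,a),A_2(x,a)$, supported in $x\in B_{1/5}$ and smooth with bounded first derivatives for $a\in\mathcal A$, with the following property. Let $D$ be smooth and supported in $B_{1/8}$, with $\int D=0$. Put*

$$
R(p,\ell)=\int_{|x-p|\le\ell}D\,dx,\qquad V_a(x)=\sum_{i=1}^2R(a_i,|x-a_i|)\,A_i(x,a).
$$

*Then $D-\operatorname{div}V_a$ has integral zero over every ball centered at $a_1$ or $a_2$.*

*Proof.* Let $n_i=(x-a_i)/|x-a_i|$. Let $\zeta\ge0$ be smooth, equal to 1 on $B_{1/6}$ and supported in $B_{1/5}$. Put

$$
Z_i(\ell)=\int_{|x-a_i|=\ell}\zeta\,\big(1-(n_1\cdot n_2)^2\big)\,dS .
$$

The last factor vanishes only on the line $a_1a_2$. Hence $Z_i(\ell)>0$ when $|\ell-|a_i||\le1/7$, and by compactness it is bounded below there.

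Let $\zeta_1$ be smooth, equal to 1 on $[-1/8,1/8]$ and supported in $(-1/7,1/7)$. Define

$$
A_i=\zeta(x)\,\zeta_1\big(|x-a_i|-|a_i|\big)\,\frac{n_i-(n_1\cdot n_2)\,n_{3-i}}{Z_i(|x-a_i|)} .
$$

This field is tangent to every sphere about $a_{3-i}$. It has unit flux through the sphere $|x-a_i|=\ell$ whenever $|\ell-|a_i||\le1/8$. For all other $\ell$ we have $R(a_i,\ell)=0$. The divergence theorem gives the claim. $\blacksquare$

In the plane, the logarithm arises because a small dense cluster, by shifting slightly as the agents turn, can conceal a much wider stationary halo.

**Theorem 4.** *Let $d=2$. For every encircling policy and all $M\ge M_0(\varepsilon\tau/4,b)$, some admissible motion with exact lists has*

$$
\limsup_kW_1(\hat S(k),S(k))\gtrsim\varepsilon\log(1/\varepsilon).
$$

*Proof.* **Step 1: clusters and halos.** Put $L=\varepsilon^{3/4}$. Let $z_1,\dots,z_n$ be the points of $3L\mathbb Z^2\cap B_{1/10}$, so that $n\asymp L^{-2}$. Let $\mu$ be the probability density on $\Omega$ proportional to

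$$
1+\frac1n\sum_m\frac{\varepsilon}{(|x-z_m|^2+\varepsilon^2)^{3/2}} .
$$

The integral of this function over $\Omega$ lies between $\pi/16$ and $7$. In particular, $\mu\ge1/7$.

Let $G$ be the Newtonian potential of $\varphi_\varepsilon-\varphi_L$, so that $\Delta G=\varphi_\varepsilon-\varphi_L$. It is smooth, radial and supported in $B_L$, with $|\nabla^jG(z)|\lesssim(|z|+\varepsilon)^{-j}$ for $j\ge1$.

For each $m$ and $a\in\mathcal A$, define the unit complex numbers

$$
v_i=\mathrm i\,\frac{z_m-a_i}{|z_m-a_i|}\quad(i=1,2),\qquad v_3=\overline{v_1v_2}.
$$

Choose signs $\xi_m=\pm1$ and a small constant $\lambda>0$, both to be fixed below. Implicit constants do not depend on $\lambda$ until it is fixed. Set

$$
D_a(x)=\frac{\lambda\varepsilon}n\sum_m\xi_m\,(\partial_{v_1}\partial_{v_2}\partial_{v_3}G)(x-z_m).
$$

The summands have disjoint supports in $B_{1/8}$, and $|D_a|\lesssim\lambda\mu$.

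A directional derivative is $\partial_v=v\partial_z+\bar v\partial_{\bar z}$. Since $v_1v_2v_3=1$, expansion gives

$$
\partial_{v_1}\partial_{v_2}\partial_{v_3}=2\operatorname{Re}\partial_z^3+\tfrac14\,\partial_{w_m}\Delta,\qquad w_m(a)=\bar v_1^2+\bar v_2^2+\bar v_3^2 .
$$

Therefore $D_a=H+\operatorname{div}V^0_a$, where

$$
H=\frac{\lambda\varepsilon}n\sum_m\xi_m\,2\operatorname{Re}\partial_z^3G(x-z_m),\qquad
V^0_a=\frac{\lambda\varepsilon}{4n}\sum_m\xi_m\,w_m(a)\,(\varphi_\varepsilon-\varphi_L)(x-z_m).
$$

The halo term $H$ does not depend on the agents. Since $(\varphi_\varepsilon+\varphi_L)(x-z_m)\lesssim n\mu(x)$, the remaining term satisfies

$$
|V_a^0|+|\nabla_aV_a^0|\lesssim\lambda\varepsilon\,\mu.\tag{16}
$$

**Step 2: the visible residual.** The integral of $D_a$ over the disc $|x-a_i|\le\ell$ has the form $\frac{\lambda\varepsilon}n\sum_m\xi_mR_{mi}(a,\ell)$. Apply the divergence theorem to $\partial_{v_i}$, and use $v_i\cdot(z_m-a_i)=0$. This gives

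$$
R_{mi}(a,\ell)=\int_0^{2\pi}\Phi_{mi}\big(a_i+\ell e^{\mathrm i\omega}-z_m\big)\,d\omega,\qquad
\Phi_{mi}(z)=(v_i\cdot z)\,\partial_{v_{3-i}}\partial_{v_3}G(z).
$$

Let $1/4\le\ell\le3/b$. The derivatives of the integrand of order $j$ in $(a,\ell)$ are $O((|z|+\varepsilon)^{-1-j})$. Hence $R_{mi}$ and its first derivatives are $O(\varepsilon^{-1})$, and its second derivatives are $O(\varepsilon^{-2})$. For fixed $(a,\ell)$, only $O(1/L)$ of the supports meet the circle.

Choose the signs independently and uniformly. Apply Hoeffding's inequality and a union bound on an $\varepsilon^3$-net of the parameters $(a,\ell)$, which has $O(\varepsilon^{-15})$ points. For some choice of signs, the sums $\sum_m\xi_mR_{mi}$ and their first derivatives are

$$
O\Big(\varepsilon^{-1}L^{-1/2}\sqrt{\log(1/\varepsilon)}\Big)
$$

on the net. This bound extends to all parameters, because the interpolation error is $O(n\varepsilon^{-2}\varepsilon^3)=O(\varepsilon^{-1/2})$.

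Fix these signs. The disc integrals of $D_a$ and their first derivatives in $(a,\ell)$ are then at most a constant times

$$
\lambda L^{3/2}\sqrt{\log(1/\varepsilon)}=\lambda\varepsilon^{9/8}\sqrt{\log(1/\varepsilon)}\le\lambda\varepsilon .
$$

So the field $V_a$ that Lemma 5 assigns to $D_a$ satisfies

$$
|V_a|+|\nabla_xV_a|+|\nabla_aV_a|\lesssim\lambda\varepsilon.\tag{17}
$$

**Step 3: the second group.** Given an agent path, set

$$
\nu_k=\mu+H+\operatorname{div}\big(V^0_{a(k\tau)}-V_{a(k\tau)}\big).
$$

By Lemma 5, $\nu_k$ is $a(k\tau)$-equivalent to $\mu$. For a sufficiently small constant $\lambda$ we have $\nu_k\ge\mu/2$, so $\nu_k$ is regular. Decreasing $\lambda$ if necessary, (15)–(17) give $W_\infty(\nu_k,\nu_{k+1})\le\varepsilon\tau/2$.

To bound the distance from $\mu$, use the 4-Lipschitz function

$$
f(x)=\sum_m\xi_mf_0(x-z_m),\qquad f_0(re^{\mathrm i\omega})=\big(\min(r,L-r)\big)_+\cos3\omega .
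$$

For $\varepsilon<r<L$, we have

$$
2\operatorname{Re}\partial_z^3G=\frac{\cos3\omega}{\pi r^3}+O(L^{-3}).
$$

For $r\le\varepsilon$, the left side is $O(\varepsilon^{-3})$. Hence $\int fH=\lambda\varepsilon\,(\log(L/\varepsilon)+O(1))$. By (16) and (17), the divergence terms contribute only $O(\lambda\varepsilon)$ to $\int f(\nu_k-\mu)$.

Since $\log(L/\varepsilon)=\frac14\log(1/\varepsilon)$, we obtain $W_1(\nu_k,\mu)\gtrsim\varepsilon\log(1/\varepsilon)$ for every $k$. Lemma 4 finishes the proof. $\blacksquare$

In space, two curves cannot supply enough viewpoints before a fine pattern has time to form and disappear.

**Theorem 5.** *Let $d=3$ and fix $\gamma\in(0,1/3)$. For every encircling policy and all $M\ge M_0(\varepsilon\tau/4,b)$, some admissible motion with exact lists has*

$$
\limsup_kW_1(\hat S(k),S(k))\gtrsim\varepsilon^{1/(2-3\gamma)}.
$$

*Proof.* Let $\mu$ be uniform on $\Omega$. Put

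$$
N=\varepsilon^{-1/(2-3\gamma)},\qquad T_0=N^{1-3\gamma},\qquad K=\lceil3/\gamma\rceil ,
$$

so that $NT_0=1/\varepsilon$. Let $z_1,\dots,z_n$ be the points of $(3/N)\mathbb Z^3\cap B_{1/10}$, so that $n\asymp N^3$.

Fix an agent path and divide time into intervals of length $2T_0$. For one such interval $I$, a small constant $\lambda$ and a vector $\xi\in[-1,1]^n$, define

$$
V^0=\frac\lambda N\sum_m\xi_m\,\varphi\big(N(x-z_m)\big)\,\mathbf e_1,\qquad D=\operatorname{div}V^0 .
$$

Let $R(p,\ell)$ be as in Lemma 5. For $0\le\ell\le3/b$, its derivatives of order $j$ are $O(\lambda N^j)$.

The set of measured spheres,

$$
\mathcal M=\{(a_i(t),\ell):\ i=1,2,\ t\in I,\ 0\le\ell\le3/b\},
$$

has an $N^{-1-\gamma}$-net with $O(T_0N^{2+2\gamma})=O(N^{3-\gamma})$ points. Require all derivatives of $R$ of order at most $K$ to vanish on this net. These are $O(N^{3-\gamma})$ homogeneous linear equations in $\xi$, which is fewer than $n/2$ for small $\varepsilon$.

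Choose $\xi$ to be a vertex of the intersection of their solution space with $[-1,1]^n$. At least $n/2$ of its coordinates equal $\pm1$. By Taylor's theorem,

$$
|R|+|\nabla R|\lesssim\lambda N^{1-\gamma K}\le\lambda\varepsilon\qquad\text{on }\mathcal M .
$$

Thus the field $V_{a(t)}$ of Lemma 5 and its first derivatives in $x$ and $t$ are $O(\lambda\varepsilon)$ for $t\in I$.

Let $\chi_I$ be the tent function that is 0 at the ends of $I$ and 1 at its midpoint. For $t\in I$, put

$$
\nu(t)=\mu+\operatorname{div}\Big[\chi_I(t)\big(V^0-V_{a(t)}\big)\Big].
$$

This density is $a(t)$-equivalent to $\mu$, and it is regular for small $\lambda$. The bracketed field vanishes at the ends of every interval. Its Lipschitz constant in $t$ is $O(\lambda/(NT_0)+\lambda\varepsilon)=O(\lambda\varepsilon)$. By (15), the densities $\nu_k=\nu(k\tau)$ meet the speed condition of Lemma 4 once $\lambda$ is small enough.

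Finally, the function

$$
f=N^{-1}\sum_m\xi_m\,(\partial_1\varphi)\big(N(x-z_m)\big)
$$

has Lipschitz constant $O(1)$. It satisfies

$$
\int fD=\lambda N^{-4}\|\partial_1\varphi\|_2^2\sum_m\xi_m^2\gtrsim\frac\lambda N,\qquad
\Big|\int f\operatorname{div}V_{a(t)}\Big|\lesssim\lambda\varepsilon .
$$

Since $N\varepsilon\to0$, we have $W_1(\nu_k,\mu)\gtrsim1/N$ at the sampling instant nearest the midpoint of each interval. Lemma 4 completes the proof. $\blacksquare$

Theorems 1, 2 and 4 give the planar part of the Main Theorem. The spatial part follows from Theorems 1, 3 and 5, because $K$ in Theorem 3 is arbitrarily large and $\gamma$ in Theorem 5 is arbitrarily small.

**Remark 2.** If the lists were consistently labeled, (8) could be applied to each target separately, and the mean error would be $O(\varepsilon)$ in both dimensions. The logarithm in the plane and the square root in space are therefore due to the missing labels.

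## VI. Conclusion

Two anti-synchronized agents with unlabeled ranges can position an arbitrarily large, slowly moving group of bounded radius, in addition to its center. Under Assumptions 1–4, the minimax mean error over deterministic encircling policies has order $\varepsilon\log(1/\varepsilon)$ in the plane and exponent $1/2$ in space.

The guarantees concern the mean matched position error. They do not bound the error of the worst target or preserve target identities, and no complexity bound is claimed for the fitting step (7). The lower bounds require large groups. The factor $\varepsilon^{o(1)}$ in space, randomized policies, and lower bounds for three or more agents remain open.
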